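\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newcommand{\sX}{\mathsf{X}}
\newcommand{\PPM}{\mathsf{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\hE}{\widehat{\mathrm{E}}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\tV}{\widetilde{\mathrm{V}}}
\newcommand{\MH}{\mathrm{MH}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A remainder term for pseudo-marginal averaging,\\ and when a single estimator is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

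\begin{document}
\maketitle

\begin{abstract}
Let $\V_m$ be the asymptotic variance of an ergodic average for a pseudo-marginal Metropolis--Hastings chain that averages $m$ exchangeable unbiased estimators, and let $v$ be the posterior variance of the test function. Sherlock, Thiery and Lee proved that $m(\V_m+v)$ is non-decreasing in $m$, and disproved the conjecture that the computational inefficiency $m\V_m$ is non-decreasing for independent estimators. We add an explicit remainder to their inequality, under the same hypotheses. For independent estimators we bound the remainder below using the mean squared jump of the proposal, with no condition on the target or on the higher moments of the noise. When the law of the noise does not depend on the state, the conjecture holds as soon as the mean squared proposed jump of the test function is at most $2v$; no threshold above $4v$ would suffice. For state-dependent noise the jumps are weighted linearly in a logarithmic distance between noise laws, and no sublinear weight would suffice. For example, with state-independent noise and a standardly scaled random walk in four or more dimensions, $m=1$ is exactly optimal for posterior means, for every target with finite second moments.
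\end{abstract}

\section{Introduction}

A Metropolis--Hastings chain keeps its invariant distribution $\pi$ when each evaluation of the target density is replaced by a non-negative unbiased estimate, provided that the estimate at the current state is retained until the next acceptance. This is the pseudo-marginal algorithm of \citet{Beaumont} and \citet{AR}. In importance sampling and in approximate Bayesian computation the estimate is an average of $m$ simpler ones, and the user has to choose $m$.

Write $\V_m$ for the resulting asymptotic variance of the ergodic average of a function $\phi$, and $v$ for $\var_\pi(\phi)$. \citet{AV} proved that $\V_m$ is non-increasing in $m$. If the cost of an iteration is proportional to $m$, however, the quantity to minimise is $m\V_m$. Extending a result of \citet{BPSW} on approximate Bayesian computation, \citet[Theorem~1]{STL} showed for exchangeable estimators that
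\begin{equation}\label{eq.STL}
m(\V_m+v)\;\ge\; s(\V_s+v),\qquad s\le m.
\end{equation}
For positive kernels this puts $m=1$ within a factor of two of optimal. They also exhibited negatively correlated estimators that give equality in \eqref{eq.STL}, and independent estimators that violate the conjectured ordering
\begin{equation}\label{eq.conj}
m\V_m\;\ge\; s\V_s,\qquad s\le m.
\end{equation}
Later work has given conditions for a finite asymptotic variance \citep{DL}, convergence rates that track the effect of averaging \citep[Section~4.2]{ALPW}, and variance bounds in terms of the second moment of the noise \citep{Sherlock24}. \citet{LV} prove that the asymptotic variance of a different algorithm, iterated sampling importance resampling, is convex in the number of proposals. To our knowledge, \eqref{eq.STL} has remained the best general lower bound on $\V_m$ in terms of $\V_s$.

In this article we strengthen \eqref{eq.STL} to
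\[
m(\V_m+v)\;\ge\; s(\V_s+v)+(m-s)R,
\]
where $R\ge0$ is an explicit variational quantity, for all exchangeable estimators. The new inequality is an equality in the negatively correlated example above. It is also an equality when there is no noise, where \eqref{eq.STL} loses a factor of $m/s$. For independent estimators we obtain simple lower bounds on $R$. In particular, if the law of the noise is the same at every state, then
\begin{equation}\label{eq.intro}
m(\V_m+v)\;\ge\; s(\V_s+v)+(m-s)\,\frac{2v^2}{\E[\{\phi(X')-\phi(X)\}^2]},
\end{equation}
where $X\sim\pi$ and $X'$ is the point \emph{proposed} from $X$. Hence \eqref{eq.conj} is true whenever a proposal changes $\phi$ no more, in mean square, than an independent draw from $\pi$ would. State-independent noise is the usual assumption in the tuning literature \citep{Pitt,DPDK,STRR}, but we can dispense with it at the price of a factor that is at most logarithmic in the variance of the noise. We show that the constant in \eqref{eq.intro} cannot be increased by more than a factor of $3/2$, and that our price for state dependence has the optimal order. Proofs are in the Appendix.

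We write $\wedge$ and $\vee$ for minimum and maximum, $t_+=t\vee0$ and $[n]=\{1,\dots,n\}$. The function $\iota(t)$ equals $0$, $1/2$ or $1$ according as $t<0$, $t=0$ or $t>0$. Asymptotic variances may be infinite, and we use the conventions $1/0=\infty$ and $0\cdot\infty=0$.

\section{Main results}

\subsection{Asymptotic variances and weighted squared jumps}

If $\{X_j\}$ is a stationary Markov chain with kernel $P$, let
$\V(\phi,P)=\lim_{n\to\infty}n^{-1}\var\{\sum_{j=1}^n\phi(X_j)\}$.
The target $\pi$ and the proposal kernel $Q$ on $\sX$ have densities $\pi(x)$ and $q(x,x')$ with respect to a $\sigma$-finite measure $\md x$. The exact Metropolis--Hastings kernel $P_\MH$ accepts with probability
\[
\alpha(x,x')=1\wedge r(x,x'),\qquad r(x,x')=\frac{\pi(x')q(x',x)}{\pi(x)q(x,x')}.
\]
Throughout, $\phi:\sX\to\mathbb{R}$ is a fixed function with $0<v=\var_\pi(\phi)<\infty$.

For a measurable weight $\kappa:\sX^2\to[0,\infty]$, define
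\begin{align}
J(g,\kappa)&=\iint\pi(\md x)Q(x,\md x')\,\kappa(x,x')\{g(x')-g(x)\}^2,\notag\\
R(\phi,\kappa)&=\sup_g\,\{4\cov_\pi(\phi,g)-2J(g,\kappa)\},\label{eq.R}
\end{align}
where the supremum is over measurable $g:\sX\to\mathbb{R}$ with $\pi(g^2)<\infty$. Thus $J(\phi,1)$ is the mean squared proposed jump of $\phi$. Restricting $g$ to multiples of $\phi$ gives
\begin{equation}\label{eq.Rlower}
R(\phi,\kappa)\;\ge\;\frac{2v^2}{J(\phi,\kappa)}\;\ge\;0.
\end{equation}
The variational formula \eqref{eq.var} for asymptotic variances, recalled in the Appendix, shows that $R(\phi,\alpha/2)=\V_\MH+v$, where $\V_\MH=\V(\phi,P_\MH)$.

\subsection{Pseudo-marginal kernels built from averages}

At each $x$ we can generate estimators $\pi(x)W_1,\dots,\pi(x)W_m$. The noise variables $W_i$ are non-negative and exchangeable with mean one, and their law may depend measurably on $x$. Expectation is denoted by $\E_x$. At points where $\pi(x)=0$ this law has no effect on the algorithm and can be chosen freely. Put $S_k=W_1+\dots+W_k$. From the state $(x,z)$, the pseudo-marginal kernel $\PPM_k$ draws $x'$ from $Q(x,\cdot)$ and a fresh sum $z'$ at $x'$, and moves to $(x',z')$ with probability $1\wedge\{r(x,x')z'/z\}$. We write $\V_k=\V(\phi,\PPM_k)$.

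Define the tilted expectation $\hE_x(\,\cdot\,)=\E_x(W_1\,\cdot\,)$. By exchangeability,
\begin{equation}\label{eq.tilt}
\hE_x\{h(S_k)\}=k^{-1}\E_x\{S_kh(S_k)\},\qquad k\in[m].
\end{equation}
So the invariant distribution $\widetilde\pi_k$ of $\PPM_k$ is obtained, for every $k$ at once, by drawing $x$ from $\pi$ and then $S_k$ from the tilted law. We use $\E_{x,x'}$ and $\hE_{x,x'}$ when independent sets of variables are drawn at $x$ and $x'$, and mark the second set with primes.

\subsection{The remainder for exchangeable estimators}

Fix $s<m$. Under the tilted law $S_m\ge S_s>0$, so we may define $\delta_x(z)\ge0$ by
\begin{equation}\label{eq.delta}
\frac{1}{z+\delta_x(z)}=\hE_x\left(\frac1{S_m}\,\Big|\,S_s=z\right).
\end{equation}
This measures, through a harmonic mean, how much the last $m-s$ estimators add to the sum. Set
\begin{equation}\label{eq.kappa}
\kappa_{s,m}(x,x')=(m-s)\,\hE_{x,x'}\left[\iota\{r(x,x')S'_s-S_s\}\,\frac{1}{\delta_{x'}(S'_s)}\right].
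\end{equation}

\begin{theorem}\label{thm.exch}
For exchangeable estimators and positive integers $s<m$,
\[
m(\V_m+v)\;\ge\;s(\V_s+v)+(m-s)\,R(\phi,\kappa_{s,m}).
\]
\end{theorem}

\begin{remark}
Dropping the last term recovers \eqref{eq.STL}, so Theorem~\ref{thm.exch} is an equality whenever \eqref{eq.STL} is. It is also an equality, for every $\pi$, $Q$ and $\phi$, when $W_i\equiv1$. In that case $\kappa_{s,m}=\iota(r-1)$, and symmetrising in $(x,x')$ gives $J(g,\kappa_{s,m})=J(g,\alpha/2)$, so that $R(\phi,\kappa_{s,m})=\V_\MH+v$.
\end{remark}

\subsection{The remainder for independent estimators}

Suppose now that, at each $x$, the $W_i$ are independent copies of a variable $W$. For $z>0$ let
\[
\eta_x(z)=\E_x\left(\frac{zW}{z+W}\right)=\hE_x\left(\frac{z}{z+W_1}\right),
\qquad
d(x,x')=\sup_{z>0}\left|\log\frac{\eta_x(z)}{\eta_{x'}(z)}\right|.
\]
The distance $d(x,x')$ is always finite, because $\eta_x(z)/z\to\pr_x(W>0)>0$ as $z\downarrow0$ and $\eta_x(z)\to1$ as $z\to\infty$. It vanishes exactly when the noise laws at $x$ and $x'$ agree, because $\eta_x$ determines the Stieltjes transform of $W$. If $\var_x(W)\le\sigma^2$ for all $x$, then Jensen's inequality, applied to each of the two expressions for $\eta_x$, gives
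\begin{equation}\label{eq.eta}
\frac{z}{z+1+\sigma^2}\le\eta_x(z)\le\frac{z}{z+1},
\qquad\text{and so}\qquad d\le\log(1+\sigma^2).
\end{equation}
The distance can be much smaller than this. In approximate Bayesian computation with a uniform kernel, $W$ equals $1/p(x)$ with probability $p(x)$ and is otherwise zero, and $d(x,x')=|\log p(x)-\log p(x')|$. Define
\[
\kappa_*(x,x')=\begin{cases}1,&d(x,x')=0,\\ 2+d(x,x'),&d(x,x')>0.\end{cases}
\]

\begin{theorem}\label{thm.indep}
Let the estimators be independent and let $s<m$ be positive integers.
\begin{enumerate}
\item Without any further assumption,
\[
m(\V_m+v)\;\ge\;s(\V_s+v)+(m-s)\,R(\phi,\kappa_*)
\;\ge\;s(\V_s+v)+(m-s)\,\frac{2v^2}{J(\phi,\kappa_*)}.
\]
\item If $\var_x(W)\le\sigma^2<\infty$ for all $x$, and $\sigma_s=\sigma/s^{1/2}$, then
\[
m(\V_m+v)\;\ge\;s(\V_s+v)+(m-s)\,\frac{\V_\MH+v}{1+\sigma_s+2\sigma_s^2}.
\]
\end{enumerate}
\end{theorem}

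The first part contains \eqref{eq.intro}. Whenever the coefficient of $m-s$ is at least $v$, the additive terms in \eqref{eq.STL} can be removed.

\begin{corollary}\label{cor.conj}
For independent estimators and $s\le m$, the ordering $m\V_m\ge s\V_s$ holds under any one of the following conditions.
\begin{enumerate}
\item The law of $W$ does not depend on $x$, and $J(\phi,1)\le2v$.
\item $J(\phi,2+d)\le2v$. If $\var_x(W)\le\sigma^2$ for all $x$, it is enough that $\{2+\log(1+\sigma^2)\}J(\phi,1)\le2v$.
\item $\var_x(W)\le\sigma^2$ for all $x$, and $\V_\MH\ge(\sigma_s+2\sigma_s^2)v$.
\end{enumerate}
\end{corollary}

The first two conditions do not involve $s$, so under either of them a single estimator minimises $m\V_m$. If $P_\MH$ is positive then $\V_\MH\ge v$, and the third condition shows that $m\V_m$ is non-decreasing over $m\ge4\sigma^2$ for every $\phi$.

\subsection{Tightness of the results}

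The examples in this subsection have finite state spaces and independent estimators, with $s=1$ and $m=2$. Let
\[
G=2(\V_2+v)-(\V_1+v)
\]
be the slack in \eqref{eq.STL}. The ordering \eqref{eq.conj} fails for this pair exactly when $G<v$.

\begin{proposition}\label{prop.const}
For any $\epsilon>0$, $\sigma^2\ge1$ and $t>0$ there are examples of each of the following kinds.
\begin{enumerate}
\item The noise is state-independent and $G\le(3+\epsilon)v^2/J(\phi,1)$.
\item The noise variances are at most $\sigma^2$ and $G\le(2+\epsilon)(\V_\MH+v)/(1+\sigma^2)$.
\item The noise is state-independent, $J(\phi,1)\le(t+\epsilon)v$ and $G\le(4/t+\epsilon)v$.
\end{enumerate}
\end{proposition}

By the first example, the constant $2$ in \eqref{eq.intro} cannot be replaced by any number above $3$. By the second, the remainder in part 2 of Theorem~\ref{thm.indep} is within a factor of four of the best possible as $\sigma\to\infty$. The third, with $t>4$, shows that \eqref{eq.conj} can fail even for state-independent noise, whereas the counterexample of \citet{STL} has state-dependent noise. It also shows that the threshold $2v$ in the first condition of Corollary~\ref{cor.conj} cannot be raised above $4v$.

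For state-dependent noise, the linear growth of $\kappa_*$ in $d$ is optimal, both in Theorem~\ref{thm.indep} and in Corollary~\ref{cor.conj}.

\begin{proposition}\label{prop.linear}
Let $K:[0,\infty)\to[0,\infty)$ satisfy $K(t)/t\to0$ as $t\to\infty$. For every $\epsilon>0$ there is an example with $J\{\phi,K(d)\}\le\epsilon v$ and $\V_1>2\V_2$.
\end{proposition}

\section{Worked examples}

In this section the estimators are independent.

\subsection{The random-walk Metropolis algorithm}

Let $\pi$ be any density on $\mathbb{R}^D$ with finite covariance matrix $\Sigma$, and let the proposal increments have mean zero and covariance $\ell^2\Sigma/D$. Put $\bar\kappa=1$ if the noise is state-independent. Otherwise suppose that its variance is at most $\sigma^2$, and put $\bar\kappa=2+\log(1+\sigma^2)$. Every linear $g$ has $J(g,1)=\ell^2\var_\pi(g)/D$. Let $\varrho^2$ be the proportion of $v$ explained by the linear regression of $\phi(X)$ on $X$ under $\pi$. Optimising over linear $g$ in \eqref{eq.R}, Theorem~\ref{thm.indep} gives
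\[
m\V_m\;\ge\;s\V_s+(m-s)\left(\frac{2D\varrho^2}{\bar\kappa\,\ell^2}-1\right)v.
\]
With \eqref{eq.STL} alone the bracket would be $-1$; here it grows linearly with the dimension.

For a posterior mean $\varrho=1$. Take the scaling $\ell=2.562$ recommended by \citet{STRR}. With state-independent noise of any distribution, $m=1$ minimises $m\V_m$ whenever $D\ge4$. With arbitrary state-dependent noise of variance at most $100$, it does so whenever $D\ge22$.

\subsection{Proposals that preserve the target}

If $Q$ leaves $\pi$ invariant, then $J(\phi,1)=2v-2\cov\{\phi(X),\phi(X')\}$. This is at most $2v$ for every $\phi$ when $Q$ is $\pi$-reversible and positive, as for the idealised proposal $Q(x,\cdot)=\pi$ studied by \citet{Pitt}. For such proposals and state-independent noise, \eqref{eq.conj} holds for all $\phi\in L^2(\pi)$.

\subsection{A start-up cost}

Suppose that an iteration costs $t+m$ units, that $\V_1<\infty$, and that $R(\phi,\kappa_*)\ge v+\Delta$ for some $\Delta>0$. Theorem~\ref{thm.indep} gives $\V_m\ge\Delta+(\V_1-\Delta)/m$, and therefore
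\[
(t+m)\V_m-(t+1)\V_1\;\ge\;(m-1)\left\{\Delta-\frac{t(\V_1-\Delta)}{m}\right\}.
\]
Only values $m<t(\V_1/\Delta-1)$ can improve on a single estimator.

\section{Proposed moves versus accepted moves}

Without noise, each extra estimator adds exactly $\V_\MH+v$ to $m(\V_m+v)$, a quantity governed by the moves that the exact algorithm accepts. One might hope that a fixed fraction of it survives under arbitrary independent noise. The third example of Proposition~\ref{prop.const} rules this out: by taking $t$ large, $G/v$ can be made arbitrarily small, even with state-independent noise. A remainder based on accepted moves must therefore depend on the size of the noise, as it does in part 2 of Theorem~\ref{thm.indep}. The remainder in part 1, based on proposed moves, depends only on how much the noise law changes in one step.

We have not determined the best constants for state-independent noise. The largest constant that can replace $2$ in \eqref{eq.intro} lies in $[2,3]$, and the largest valid threshold for $J(\phi,1)/v$ in Corollary~\ref{cor.conj} lies in $[2,4]$. Like \eqref{eq.STL}, our results concern averages, and do not apply to the number of particles in a particle filter.

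\appendix
\section*{Appendix}

Let $P$ be $\mu$-reversible, with Dirichlet form
$\mathcal{E}_P(f)=\frac12\iint\mu(\md y)P(y,\md y')\{f(y')-f(y)\}^2$.
For $\phi\in L^2(\mu)$ we use the standard identity
\begin{equation}\label{eq.var}
\V(\phi,P)+\var_\mu(\phi)=\sup_{f\in L^2(\mu)}\{4\cov_\mu(\phi,f)-2\mathcal{E}_P(f)\};
\end{equation}
see \citet{CPS} and \citet[Section~4]{AV}. It holds in $[0,\infty]$, since both sides equal the integral of $2/(1-\lambda)$ against the spectral measure of $\phi-\mu(\phi)$.

Write $\tV_k=\V_k+v$ and $\gamma(x,x')=\pi(x)q(x,x')$. When the pair $(x,x')$ is understood, put
\[
\gamma=\gamma(x,x'),\qquad\gamma'=\gamma(x',x),\qquad
c(z,z')=\frac{\gamma'}{z}\wedge\frac{\gamma}{z'}.
\]
By \eqref{eq.tilt},
\[
2\mathcal{E}_{\PPM_k}(f)=\frac1k\iint\E_{x,x'}\big[(\gamma S_k\wedge\gamma'S'_k)\{f(x',S'_k)-f(x,S_k)\}^2\big]\,\md x\,\md x'=k\,\cF_k(f),
\]
where
\[
\cF_k(f)=\iint\hE_{x,x'}\big[c(S_k,S'_k)\{f(x',S'_k)-f(x,S_k)\}^2\big]\,\md x\,\md x'.
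\]
Replacing $f$ by $f/k$ in \eqref{eq.var} gives
\begin{equation}\label{eq.kV}
k\tV_k=\sup_{f\in L^2(\widetilde\pi_k)}\{4\cov_{\widetilde\pi_k}(\phi,f)-\cF_k(f)\}.
\end{equation}
We shall also use the symmetrised expression
\begin{equation}\label{eq.sym}
2J(g,\kappa)=\iint\{\gamma\kappa(x,x')+\gamma'\kappa(x',x)\}\{g(x')-g(x)\}^2\,\md x\,\md x'.
\end{equation}
Pairs with $\gamma\gamma'=0$ contribute neither to $\cF_k$ nor to $J(g,\kappa_{s,m})$, so in the proofs of the theorems we take $\gamma,\gamma'>0$.

The coupling of $S_s$ and $S_m$ by the tilted law is, in essence, the embedding of \citet{STL}, which is related to that of \citet{AV}. They use only that $S_m\ge S_s$. We use the size of the difference to make room for a second test function in \eqref{eq.kV}.

\begin{proof}[Proof of Theorem~\ref{thm.exch}]
Fix $(x,x')$ and define
\begin{align*}
\bar c(z,z')&=\hE_{x,x'}\{c(S_m,S'_m)\mid S_s=z,\,S'_s=z'\},\\
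\beta(z,z')&=\iota(\gamma z-\gamma'z')\frac{\gamma'}{\delta_x(z)}+\iota(\gamma'z'-\gamma z)\frac{\gamma}{\delta_{x'}(z')}.
\end{align*}
We claim that, for all real $t$ and $u$,
\begin{equation}\label{eq.series}
\bar c(z,z')(t+u)^2\le c(z,z')\,t^2+\beta(z,z')\,u^2.
\end{equation}
If $\gamma z\ge\gamma'z'$ then $c(z,z')=\gamma'/z$. Since $c(S_m,S'_m)\le\gamma'/S_m$, the definition \eqref{eq.delta} and the Cauchy--Schwarz inequality give
\[
\bar c(z,z')(t+u)^2\le\frac{\gamma'(t+u)^2}{z+\delta_x(z)}\le c(z,z')\,t^2+\frac{\gamma'}{\delta_x(z)}\,u^2.
\]
If $\gamma z\le\gamma'z'$, the same bound holds with $\gamma/\delta_{x'}(z')$ as the coefficient of $u^2$. Averaging the two bounds in the case of a tie proves \eqref{eq.series}.

Take $f\in L^2(\widetilde\pi_s)$ and $g$ with $\pi(g^2)<\infty$, and set
\[
F(x,y)=\hE_x\{f(x,S_s)\mid S_m=y\}+(m-s)g(x).
\]
Then $F\in L^2(\widetilde\pi_m)$ and, because $\phi$ depends on $x$ only,
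\[
\cov_{\widetilde\pi_m}(\phi,F)=\cov_{\widetilde\pi_s}(\phi,f)+(m-s)\cov_\pi(\phi,g).
\]
Let $T=f(x',S'_s)-f(x,S_s)$ and $u=(m-s)\{g(x')-g(x)\}$. The variables at $x$ and $x'$ are independent, so $F(x',S'_m)-F(x,S_m)$ is the conditional expectation of $T+u$ given $(S_m,S'_m)$. Apply Jensen's inequality, condition on $(S_s,S'_s)$, and use \eqref{eq.series}:
\begin{align*}
\hE_{x,x'}\big[c(S_m,S'_m)\{F(x',S'_m)-F(x,S_m)\}^2\big]
&\le\hE_{x,x'}\{c(S_m,S'_m)(T+u)^2\}\\
&=\hE_{x,x'}\{\bar c(S_s,S'_s)(T+u)^2\}\\
&\le\hE_{x,x'}\{c(S_s,S'_s)T^2\}+B\,u^2.
\end{align*}
Here, by \eqref{eq.kappa},
\begin{equation}\label{eq.B}
B=\hE_{x,x'}\{\beta(S_s,S'_s)\}=\frac{\gamma\kappa_{s,m}(x,x')+\gamma'\kappa_{s,m}(x',x)}{m-s}.
\end{equation}
Integrating over $(x,x')$ and using \eqref{eq.sym} gives $\cF_m(F)\le\cF_s(f)+2(m-s)J(g,\kappa_{s,m})$. Hence, by \eqref{eq.kV},
\[
m\tV_m\ge\{4\cov_{\widetilde\pi_s}(\phi,f)-\cF_s(f)\}+(m-s)\{4\cov_\pi(\phi,g)-2J(g,\kappa_{s,m})\}.
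\]
Take the suprema over $f$ and $g$ separately.
\end{proof}

The proof of Theorem~\ref{thm.indep} needs a lemma. Its first step is the continuous form of the classical condition of Landau and Moon on the scores in a tournament; see \citet{AK} for the connection with the convex order.

\begin{lemma}\label{lem.score}
For every $x$ and every $C\ge1$,
$\ \hE_x[C\wedge\{1/\eta_x(W_1)\}]\le2+\log(C/2)$.
\end{lemma}

\begin{proof}
For $1\le C\le2$ we have $C\le2+\log(C/2)$, so let $C>2$. Let $\xi,\xi'$ be independent, each with the tilted law of $W_1$, and put $Y=\eta_x(\xi)=\E\{\xi/(\xi+\xi')\mid\xi\}\in(0,1)$. By symmetry $\E(Y)=1/2$ and, for any measurable set $A$,
\[
\E(Y;\,\xi\in A)\ge\E\left(\frac{\xi}{\xi+\xi'};\,\xi\in A,\ \xi'\in A\right)=\tfrac12\pr(\xi\in A)^2.
\]
For $t\in[0,1]$ and $p=\pr(Y<t)$ this gives $\E\{(t-Y)_+\}\le tp-p^2/2\le t^2/2$. The last quantity is $\E\{(t-U)_+\}$ for $U$ uniform on $[0,1]$. As $Y$ and $U$ have equal means, $\E\{\chi(Y)\}\le\int_0^1\chi$ for every continuous convex $\chi$ on $[0,1]$.

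Take $\chi(y)=C(3-Cy)/2$ for $y\le2/C$ and $\chi(y)=1/y$ for $y\ge2/C$. The linear part extends the chord of $1/y$ between $1/C$ and $2/C$, so $\chi$ is convex and $\chi(y)\ge C\wedge(1/y)$. Its integral is $2+\log(C/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.indep}]
We apply Theorem~\ref{thm.exch} to each pair $(k,k+1)$ with $s\le k<m$ and chain the resulting inequalities. Fix such a $k$, write $S=S_k$ and $S'=S'_k$, and let $\delta_x$, $\beta$ and $B$ refer to this pair. By \eqref{eq.sym} and \eqref{eq.B}, the weight $\kappa_{k,k+1}$ can be replaced by any $\kappa$ that satisfies $B\le\gamma\kappa(x,x')+\gamma'\kappa(x',x)$. For part 1 it is therefore enough, in view of \eqref{eq.Rlower}, to prove
\begin{equation}\label{eq.goal1}
B\le(\gamma+\gamma')\,\kappa_*(x,x').
\end{equation}
Since $R(\phi,C\alpha/2)=(\V_\MH+v)/C$ for a constant $C>0$, for part 2 it is enough to prove
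\begin{equation}\label{eq.goal2}
B\le(\gamma\wedge\gamma')(1+\sigma_s+2\sigma_s^2).
\end{equation}

By independence, \eqref{eq.delta} reads $z/\{z+\delta_x(z)\}=\E_x\{z/(z+W)\}=1-\eta_x(z)/z$, which rearranges to
\begin{equation}\label{eq.deltaeta}
\frac1{\delta_x(z)}=\frac1{\eta_x(z)}-\frac1z\;\le\;\frac1{\eta_x(z)}.
\end{equation}
The function $\eta_x$ is increasing and, since $S\ge W_1$,
\begin{equation}\label{eq.score}
\hE_x\left(\frac{z}{z+S}\right)\le\eta_x(z).
\end{equation}

\emph{Proof of \eqref{eq.goal1} when $d(x,x')=0$.}
Let $\theta=1/\eta_x=1/\eta_{x'}$, a decreasing function. By \eqref{eq.deltaeta}, $\beta$ is at most
\[
\bar\beta(z,z')=\iota(\gamma z-\gamma'z')\,\gamma'\theta(z)+\iota(\gamma'z'-\gamma z)\,\gamma\theta(z').
\]
We claim that
\begin{equation}\label{eq.swap}
\bar\beta(z,z')+\bar\beta(z',z)\le(\gamma+\gamma')\,\frac{z\theta(z)+z'\theta(z')}{z+z'}.
\end{equation}
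Both sides are symmetric in $(z,z')$ and, separately, in $(\gamma,\gamma')$, so assume that $z\ge z'$ and $\gamma\ge\gamma'$. Then $\bar\beta(z,z')=\gamma'\theta(z)$; a tie in this term forces $z=z'$ and $\gamma=\gamma'$, and gives the same value. There are three cases.
\begin{itemize}
\item If $\gamma z'<\gamma'z$, the left side of \eqref{eq.swap} is $(\gamma+\gamma')\theta(z)$. This is at most the right side because $\theta(z)\le\theta(z')$.
\item If $\gamma z'>\gamma'z$, the left side is $\gamma'\{\theta(z)+\theta(z')\}$. This is at most the right side because $z/(z+z')\ge z'/(z+z')\ge\gamma'/(\gamma+\gamma')$.
\item If $\gamma z'=\gamma'z$, the left side is the average of these two expressions, and both bounds apply.
\end{itemize}
This proves \eqref{eq.swap}. Now $S$ and $S'$ are independent and identically distributed under $\hE_{x,x'}$. Taking expectations in \eqref{eq.swap}, and then using \eqref{eq.score} conditionally on $S$, yields
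\[
B\le(\gamma+\gamma')\,\hE_{x,x'}\left\{\frac{S}{S+S'}\,\frac1{\eta_x(S)}\right\}\le\gamma+\gamma'.
\]

\emph{Proof of \eqref{eq.goal1} when $d=d(x,x')>0$.}
If $\gamma z\ge\gamma'z'$ then $(1+\gamma/\gamma')z/(z+z')\ge1$. So, by \eqref{eq.score} at $x'$,
\[
\hE_{x'}\{\iota(\gamma z-\gamma'S')\}\le1\wedge\{(1+\gamma/\gamma')\eta_{x'}(z)\}\le1\wedge\{C\eta_x(z)\},
\qquad C=(1+\gamma/\gamma')e^{d}.
\]
By \eqref{eq.deltaeta}, the inequality $\eta_x(S)\ge\eta_x(W_1)$ and Lemma~\ref{lem.score}, the first term of $\beta(S,S')$ has expectation at most
\[
\gamma'\,\hE_x\left\{C\wedge\frac1{\eta_x(S)}\right\}\le\gamma'\left(2+d+\log\frac{\gamma+\gamma'}{2\gamma'}\right)\le\gamma'(2+d)+\frac{\gamma-\gamma'}2,
\]
where the last step uses $\log t\le t-1$. In the same way the second term has expectation at most $\gamma(2+d)+(\gamma'-\gamma)/2$. Adding the two gives \eqref{eq.goal1}.

\emph{Proof of \eqref{eq.goal2}.}
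By symmetry assume that $\gamma'\le\gamma$. From \eqref{eq.eta} and the identity in \eqref{eq.deltaeta}, $1/\delta_x(z)\le(z+\sigma^2)/z$, and likewise at $x'$. The second term of $\beta(z,z')$ is present only when $\gamma\le\gamma'z'/z$. Hence $\beta(z,z')\le\gamma'\{(z\vee z')+\sigma^2\}/z$, and \eqref{eq.tilt} gives
\[
B\le\frac{\gamma'}{k^2}\,\E_{x,x'}\{S'^2+\sigma^2S'+S'(S-S')_+\}.
\]
The first two terms have total expectation at most $k^2+2k\sigma^2$. Given $S$, the third is the product of an increasing and a non-increasing function of $S'$. Chebyshev's association inequality and the equality of the means of $S$ and $S'$ give
\[
\E_{x,x'}\{S'(S-S')_+\}\le k\,\E_{x,x'}\{(S-S')_+\}=\frac k2\,\E_{x,x'}|S-S'|\le\frac k2(2k\sigma^2)^{1/2}.
\]
Thus $B\le\gamma'\{1+\sigma/(2k)^{1/2}+2\sigma^2/k\}$, and \eqref{eq.goal2} follows because $k\ge s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.const}]
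All three examples come from one family. Fix $a>0$, $b\in(0,1)$ and noise laws with finite support. For small $\rho>0$ let $\sX=\{1,2,3\}$, let $\pi\propto(1,\rho,\rho^2)$, let $\phi$ be the indicator of $\{2,3\}$, and put
\[
Q(1,2)=a\rho=1-Q(1,1),\qquad Q(2,1)=b=1-Q(2,3),\qquad Q(3,2)=1.
\]
As $\rho\to0$ we have $v\sim\rho$ and $J(\phi,1)/v\to a+b$. We first show that
\begin{equation}\label{eq.limit}
\frac{k\tV_k}{v}\to2h_k,\qquad\text{where}\quad
h_k=\hE_2\left\{\frac{k}{e_k(S_k)}\right\},\quad
e_k(z)=\E_1\left(b\wedge\frac{aS_k}{z}\right).
\end{equation}
The finite matrix $\PPM_k$ converges to a matrix $\PPM^0$ whose only closed communicating class consists of the states with $x=1$. Under $\PPM^0$, the state $(2,z)$ moves into that class with probability $e_k(z)>0$ and otherwise stays put. Let $\Pi$ be the matrix whose rows all equal $\widetilde\pi_k$. Its limit $\Pi^0$ has rows equal to the unique invariant law of $\PPM^0$, so $I-\PPM^0+\Pi^0$ is invertible. The mean-zero solution
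\[
u=(I-\PPM_k+\Pi)^{-1}\{\phi-\pi(\phi)\}
\]
of the Poisson equation therefore converges to the solution of $(I-\PPM^0)u^0=\phi$ with $\Pi^0u^0=0$. This vanishes where $x=1$, and $u^0(2,z)=1/e_k(z)$. Since $\tV_k=2\widetilde\pi_k(\phi u)$, \eqref{eq.limit} follows. In particular $G/v\to2(h_2-h_1)$, and the noiseless case gives $(\V_\MH+v)/v\to2/(a\wedge b)$.

For 1., let $a=2b$ and, at every state, let $W$ equal $1/p$ with probability $p$ and zero otherwise. For $k\le2$ and $z\le2/p$ we have $e_k(z)=b\{1-(1-p)^k\}$, so $h_2-h_1=1/\{b(2-p)\}$. Hence $GJ(\phi,1)/v^2\to6/(2-p)$ as $\rho\to0$. Take $p$ small.

For 2., use that noise law at state $2$ only, with $p=1/(1+\sigma^2)\le1/2$, and let $W=1$ elsewhere. Let $a=b/(2p)\ge b$. For $k\le2$ and $z\ge1/p$ we have $e_k(z)=ak/z$, so $h_k=(1/p+k-1)/a$. Hence $G/(\V_\MH+v)\to b/a=2/(1+\sigma^2)$.

For 3., let $a=t$, and choose $b<\epsilon$ with $\lambda=b/a<1/2$. Fix $L>2/\lambda$. At every state let $W=L^j$ with probability $L^{-j}/n$ for $j\in[n]$, and $W=0$ otherwise. Then
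\[
ah_k=\hE\left\{\frac{S_k}{\Gamma_k(\lambda S_k)}\right\},\qquad\Gamma_k(y)=\frac1k\E(S_k\wedge y).
\]
Put $\tau_j=\pr(W\ge L^j)\le2L^{-j}/n\le1/2$. If $z\in[L^j,2L^j]$ then $2L^{j-1}<\lambda z<L^j$, so
\[
\Gamma_1(\lambda z)=\frac{j-1}n+\lambda z\tau_j,\qquad
\Gamma_2(\lambda z)=(1-\tau_j)\frac{j-1}n+\left(1-\frac{\tau_j}2\right)\lambda z\tau_j\ge(1-\tau_j)\Gamma_1(\lambda z).
\]
Writing $\Phi(z)=z/\Gamma_1(\lambda z)$ and using $z\tau_j\le4/n$, we obtain for such $z$
\[
\frac{z}{\Gamma_2(\lambda z)}-\Phi(z)\le2\tau_j\Phi(z)\le\frac2\lambda\wedge\frac8{j-1}.
\]
Under the tilted law $W_1$ is uniform on $\{L,\dots,L^n\}$. So $S_2$ lies in one of the intervals $[L^j,2L^j]$, each of which has probability at most $2/n$. Consequently, as $n\to\infty$,
\[
a(h_2-h_1)\le\frac1{n^2}\sum_{i,l=1}^nL^{-l}\{\Phi(L^i+L^l)-\Phi(L^i)\}+O\left(\frac{\log n}n\right).
\]
The summand with $i=l=1$ vanishes, because $\Phi$ is constant on $[L,2L]$. Suppose that $j=i\vee l\ge2$. On $[L^j,2L^j]$, both $\Phi'(z)$ and $\Phi(z)/z$ are at most $n/(j-1)$. Using the first bound when $l\le i$ and the second when $l>i$, the summand is at most $(1+1/L)n/(j-1)$. There are $2j-1$ pairs with $i\vee l=j$, so
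\[
\limsup_{n\to\infty}\,2(h_2-h_1)\le\frac4t\left(1+\frac1L\right).
\]
Choose $L$ large, then $n$ large, then $\rho$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.linear}]
\emph{Construction.}
Let $n\ge2000$, and let $p\in(0,1)$ and $M\ge1$ be chosen later. For $i\in[n]$ put
\[
z_i=(2n)^i,\qquad\nu_i=\frac{n^{-i}}{2^{n+1}-2}.
\]
The products $\nu_iz_i$ are proportional to $2^i$ and sum to one. The state space is $\sX=\{0,\star\}\cup[n]$. At $0$ there is no noise. At $\star$, $W=z_i$ with probability $\nu_i$ for each $i\in[n]$, and $W=0$ otherwise. At each state in $[n]$, $W=1/p$ with probability $p$, and $W=0$ otherwise.

We leave $\pi$ unnormalised and choose $\phi$ with $\sum_x\pi(x)\phi(x)=0$. Then $v=\sum_x\pi(x)\phi(x)^2$, $J$ and the right side of \eqref{eq.kV} are all multiplied by the total mass, which does not affect the assertions. Set
\[
\gamma(0,\star)=\gamma(\star,0)=1,\qquad\gamma(i,\star)=\frac1n,\qquad\gamma(\star,i)=\frac1{2npz_i},
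\]
\[
\pi(0)=\frac n{2000},\qquad\pi(i)=M,\qquad\pi(\star)=1+\sum_{i=1}^n\gamma(\star,i).
\]
Let $Q(x,x')=\gamma(x,x')/\pi(x)$ for these pairs, and let the states $0$ and $i$ propose themselves with the remaining probability. We take $\phi(\star)=0$, $\phi(i)=\zeta_i/M$ and $\phi(0)=-Z/\pi(0)$, where $Z=\sum_i\zeta_i$ and the vector $\zeta$ is specified below.

\emph{Reduction to quadratic forms.}
Let $\chi_i(z)=1\wedge\{z/(2z_i)\}$. For $u\in\mathbb{R}^n$ and $k=1,2$ define
\[
\Psi_u(z)=\min_{y\in\mathbb{R}}\Big\{y^2+\frac1n\sum_{i=1}^n\chi_i(z)(u_i-y)^2\Big\},
\qquad\cC_k(u)=\frac1k\E_\star\{\Psi_u(S_k)\}.
\]
Each $\cC_k$ is a non-negative quadratic form that does not depend on $p$ or $M$. In $z$, the function $\Psi_u$ is non-decreasing, concave and zero at the origin, and hence subadditive. So the quadratic form $\cD=\cC_1-\cC_2$ satisfies $0\le\cD\le\cC_1/2$.

In \eqref{eq.kV} we may subtract a constant from $f$ so that it vanishes at the single state with $x=0$. For $k\le2$, the coefficient $c$ between $(\star,z)$ and that state is $1/z$. Between $(\star,z)$ and $(i,1/p)$ it is $\chi_i(z)/(nz)$. When $k=1$, put $u_i=f(i,1/p)$ and optimise over each value $y=f(\star,z)$. By \eqref{eq.tilt}, this gives
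\begin{equation}\label{eq.T1}
\tfrac12\tV_1=\sup_u\{2\zeta\cdot u-\cC_1(u)\}.
\end{equation}
When $k=2$ there is also the state $(i,2/p)$. It has tilted probability $p$, and its coefficient $c$ is at least half of that of $(i,1/p)$. With $u_i=\hE_i\{f(i,S'_2)\}$, the Cauchy--Schwarz inequality gives
\[
\hE_i\big[c(z,S'_2)\{f(i,S'_2)-y\}^2\big]\ge\frac{(u_i-y)^2}{\hE_i\{1/c(z,S'_2)\}}\ge\frac{\chi_i(z)(u_i-y)^2}{(1+p)nz}.
\]
The terms of $\cF_2$ with $x=x'$ are non-negative, so $\cF_2(f)/2\ge\cC_2(u)/(1+p)$. After rescaling $u$,
\begin{equation}\label{eq.T2}
\tV_2\le(1+p)\sup_u\{2\zeta\cdot u-\cC_2(u)\}.
\end{equation}

Now put $u^*_i=n/\nu_i$ and $\zeta=\frac12\nabla\cC_1(u^*)$. Then $2\zeta\cdot u-\cC_1(u)=\cC_1(u^*)-\cC_1(u-u^*)$, while
\[
\cD(u)\le2\cD(u^*)+2\cD(u-u^*)\le2\cD(u^*)+\cC_1(u-u^*).
\]
So \eqref{eq.T1} and \eqref{eq.T2} give $\tV_1=2\cC_1(u^*)$ and $\tV_2\le(1+p)\{\cC_1(u^*)+2\cD(u^*)\}$. Fix $p$ so small, depending on $n$ only, that
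\begin{equation}\label{eq.G}
G=2\tV_2-\tV_1\le4\cD(u^*)+1.
\end{equation}

\emph{Estimates of $Z$ and $\cD(u^*)$.}
Let $A_l(z)=n^{-1}\sum_i\chi_i(z)(u_i^*)^l$ for $l=0,1,2$, so that $0\le A_0\le1$. The minimiser in the definition of $\Psi_{u^*}(z)$ is $y(z)=A_1(z)/\{1+A_0(z)\}$, and $\Psi_{u^*}=A_2-H$ with $H=A_1^2/(1+A_0)$. For $j\in[n]$,
\begin{equation}\label{eq.A1}
\nu_jA_1(z_j)=\sum_{i<j}n^{i-j}+\frac12\sum_{i=j}^n2^{j-i}\;\in\;[1/2,\,2].
\end{equation}
Differentiation gives $\zeta_i=n^{-1}\E_\star[\chi_i(W)\{u_i^*-y(W)\}]$. Since $A_1-A_0y=y$, it follows that
\begin{equation}\label{eq.Z}
Z=\E_\star\{y(W)\}\ge\frac12\sum_{j=1}^n\nu_jA_1(z_j)\ge\frac n4.
\end{equation}

For a function $h$ write $\Lambda(h)=\frac12\E_\star\{h(W_1)+h(W_2)-h(W_1+W_2)\}$, so that $\cD(u^*)=\Lambda(A_2)-\Lambda(H)$. For $h=\chi_i$, the expression in braces vanishes if $W_1,W_2\le z_i$. It equals $\chi_i(W_2)$ if $W_1>z_i$, and $\chi_i(W_1)$ if $W_2>z_i$. Moreover $\pr_\star(W>z_i)\le2\nu_i/n$ and
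\[
\E_\star\{\chi_i(W)\}\le\frac{\nu_i}2\sum_{l\le i}2^{l-i}+\frac{2\nu_i}n\le2\nu_i.
\]
Hence $\Lambda(\chi_i)\le4\nu_i^2/n$. As $A_2=n\sum_i\chi_i/\nu_i^2$, we obtain $\Lambda(A_2)\le4n$.

The function $A_1$ is concave with $A_1(0)=0$, and $A_0$ is non-decreasing. So for $l\le j$,
\[
H(z_j+z_l)-H(z_j)\le\left\{\left(1+\frac{z_l}{z_j}\right)^2-1\right\}H(z_j)\le\frac{12z_l}{z_j\nu_j^2},
\]
by \eqref{eq.A1}. Since $H\ge0$ and $H(0)=0$, this gives
\[
-\Lambda(H)\le12\sum_{j=1}^n\sum_{l\le j}\frac{\nu_lz_l}{\nu_jz_j}\le24n.
\]
Therefore $\cD(u^*)\le28n$.

\emph{Conclusion.}
By \eqref{eq.G} and \eqref{eq.Z}, for every $M\ge1$,
\[
G\le112n+1<125n\le\frac{Z^2}{\pi(0)}\le v,
\]
so $\V_1>2\V_2$. As $M\to\infty$ with $n$ and $p$ fixed, $v\to Z^2/\pi(0)$, and the contribution to $J\{\phi,K(d)\}$ of the moves between $\star$ and $[n]$ tends to zero. Writing $d_n=d(0,\star)$, we find that
\[
\frac{J\{\phi,K(d)\}}{v}\to\frac{2K(d_n)}{\pi(0)}=\frac{4000K(d_n)}n.
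\]
The non-zero values of $W$ at $\star$ exceed one, so $\pr_\star(W>0)\le\eta_\star(z)/\eta_0(z)\le1$, and the lower bound is approached as $z\downarrow0$. Thus $d_n=-\log\pr_\star(W>0)$. This probability lies in $[\nu_1,2\nu_1]$, so $d_n/n\to\log2$, and hence $K(d_n)/n\to0$. Choose $n$ large and then $M$ large.
\end{proof}

\end{document}
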